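# Markov Switching Models with Gaussian Location-Scale Mechanisms Are Identifiable Exactly up to Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

When a time series changes regime, its instantaneous effects may change direction. For Gaussian noise, the existing identifiability theorem for Markov Switching Models (MSMs) with nonlinear instantaneous effects relies on a canonical variable order and a polynomial reparametrisation. We determine when both can be removed for location-scale models with real-analytic mechanisms. With at most four observed variables, the regimes are always identifiable, whatever their causal orders and dynamics. With five or more, identifiability fails: we construct two explicit two-regime models that have no regime in common and generate the same process. In higher dimensions, exponentially many two-regime models can be indistinguishable, and neither the number of regimes nor the existence of a causal path is identifiable.

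## 1 Introduction

A change of regime can reverse a causal effect. Prices may drive trading volume in a calm market and respond to it in a crisis. If both effects are faster than the sampling rate, the two regimes have different instantaneous causal orders. Since regimes are latent, one must first ask whether the observations determine them.

Hulsman et al. (2026, Thm. 3.5) give sufficient conditions for this under exponential family noise. Two are structural. Their Ass. 3.3 requires, for Gaussian noise, a canonical variable order, and their Ass. 3.4 confines the differences between regimes to a finite-dimensional space of polynomials. They regard both as mild and leave more relaxed settings open. Their most general experimental class is the location-scale noise model (LSNM), with a causal order drawn separately for each regime.

One might expect both conditions to be unnecessary for Gaussian LSNMs. Finite Gaussian mixtures are identifiable, and so are Gaussian MSMs with analytic lagged effects (Balsells-Rodas et al., 2026a). We show that this expectation is correct in dimension four and false in dimension five. Regimes with different orders can have the *same* exponent, so that their densities differ only through Jacobian determinants, and these determinants can be linearly dependent.

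Our contributions are as follows.

- We prove identifiability of analytic Gaussian location-scale MSMs with $D\le4$ variables, with no condition on causal orders, polynomial structure or the law of the regimes (Sec. 3.1).
- We give a counterexample with two regimes for every $D\ge5$, so the threshold is exact (Sec. 3.2).
- We show that the failure changes causal conclusions, and that the theorem of Hulsman et al. needs a shared causal order even under its other assumptions (Sec. 3.3).

## 2 Background

### 2.1 Location-Scale Noise Models (LSNMs)

An *analytic Gaussian LSNM* on $\mathbb R^D$, or *model* for short, consists of an order $\pi$ of the variables and equations

$$X_{\pi(k)}\leftarrow m_k+\lambda_k^{-1/2}\epsilon_k,\qquad k=1,\dots,D.\tag{1}$$

The $\epsilon_k$ are independent standard Gaussians. The mean $m_k$ and the precision $\lambda_k>0$ are real-analytic functions of the preceding variables, and are constants for the first variable, the *root*. The density is

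$$p=(2\pi)^{-D/2}Je^{-Q/2},\qquad Q=\sum_k\lambda_k(x_{\pi(k)}-m_k)^2,\qquad J=\prod_k\lambda_k^{1/2}.\tag{2}$$

We call $Q$ the *energy* and $J$ the *Jacobian*.

### 2.2 Markov Switching Models (MSMs)

Each of $K<\infty$ regimes $a$ has an initial density $p^0_a$ and a transition density $p_a$. The regimes $R_{0:T}$ have an arbitrary law and are not affected by the observations, so that

$$p(\mathbf x_{0:T})=\sum_{r_{0:T}}p(r_{0:T})\,p^0_{r_0}(\mathbf x_0)\prod_{t=1}^Tp_{r_t}(\mathbf x_t\mid\mathbf x_{t-1}).\tag{3}$$

**Definition 2.1 (Identifiability).** A class of MSMs is *identifiable* if, within the class, the law of $\mathbf X_{0:T}$ determines the law of the sequence of densities $(p^0_{R_0},p_{R_1},\dots,p_{R_T})$.

Suppose that distinct indices carry distinct initial and distinct transition densities, and that every regime of a model occurs with positive probability. Then this is identifiability up to permutation in the sense of Hulsman et al. (2026, Def. 2.1).

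## 3 Identifiability Theory

We state the threshold and then describe the counterexamples. All proofs are in App. B.

### 3.1 The Dimension Threshold

**Assumption 3.1 (Analytic Gaussian Location-Scale Regimes).** Every initial and transition distribution has the form (1). In a transition, $m_k$ and $\lambda_k$ are jointly real-analytic in the preceding variables and $\mathbf x_{t-1}$.

Each regime may have its own order. The mechanisms may be, for instance, neural networks with analytic activations. As usual, identifiability reduces to linear independence (Yakowitz & Spragins, 1968).

**Theorem 3.2 (Linear Independence).** *The set of all analytic Gaussian LSNM densities on $\mathbb R^D$, over all causal orders, is linearly independent if and only if $D\le4$.*

**Theorem 3.3 (Identifiable Regime-Switching LSNMs).** *For any $T\ge0$, the class of MSMs satisfying Ass. 3.1 is identifiable if and only if $D\le4$. For $D\ge5$ it contains two MSMs with $K=2$ that have no regime in common and have the same observed law for every $T$.*

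### 3.2 Non-Identifiable Regimes in Dimension Five

Arrange four variables in a matrix $M=(x_{ij})\in\mathbb R^{2\times2}$ and call the fifth $y$. With $S=1+x_{11}^2+x_{12}^2$, define the regime "row 1" by

$$\begin{aligned}
x_{11}&\leftarrow\epsilon_1,\qquad x_{12}\leftarrow\epsilon_2,\qquad y\leftarrow\frac{\epsilon_3}{\sqrt S},\qquad
x_{21}\leftarrow\sqrt{\frac{1+x_{11}^2}{(1+y^2)S}}\;\epsilon_4,\\
x_{22}&\leftarrow\frac{x_{11}x_{12}x_{21}}{1+x_{11}^2}+\frac{\epsilon_5}{\sqrt{(1+y^2)(1+x_{11}^2)}}.
\end{aligned}\tag{4}$$

Its energy and Jacobian are

$$1+Q=(1+y^2)\det(I+MM^\top),\qquad J=(1+y^2)(1+x_{11}^2+x_{12}^2).\tag{5}$$

The energy is invariant under exchanging the rows of $M$ and under transposition. These symmetries give four regimes with the same energy, one for each row and column. Summing the squared entries of $M$ by rows or by columns gives the same total, so

$$p_{\text{row 1}}+p_{\text{row 2}}=p_{\text{column 1}}+p_{\text{column 2}}.\tag{6}$$

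The skeleton of each regime is the complete graph minus the edge within its own row or column. Hence no two of the four graphs are Markov equivalent.

To obtain MSMs, draw $\mathbf Y_t\sim p_{R_t}$ independently given the regimes, and set $\mathbf X_0=\mathbf Y_0$ and $\mathbf X_t=\mathbf X_{t-1}/2+\mathbf Y_t$. By (6), choosing a row by a fair coin at each step is indistinguishable from choosing a column. Some ambiguity remains even when the true regimes are highly persistent.

**Proposition 3.4 (Persistent Regimes).** *Let $R_t$ be a stationary Markov chain on these four regimes with positive transition probabilities. Then another stationary regime process, with different regime frequencies, gives the same observed law for every $T$.*

### 3.3 Non-Identifiability of Causal Structures

A second family has simpler graphs. Let $k\ge2$ and $D=2k+2$, with variables $x_1,\dots,x_{2k},y_1,y_2$. For each $I\subset\{1,\dots,2k\}$ of size $k$, define

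$$x_i\leftarrow\epsilon_i\ \ (i\in I),\qquad y_l\leftarrow\frac{\epsilon_{2k+l}}{\sqrt{1+\|x_I\|^2}}\ \ (l=1,2),\qquad x_j\leftarrow\frac{\epsilon_j}{\sqrt{1+\|y\|^2}}\ \ (j\notin I).\tag{7}$$

We use these equations at every time step, with i.i.d. regimes.

**Proposition 3.5 (Exponentially Many Equivalent Models).** *The observed law depends on the regime distribution only through the probabilities $\Pr(i\in I)$. In particular, the $\frac12\binom{2k}{k}$ uniform mixtures on pairs $\{I,I^c\}$ all coincide. This law has a representation with $K$ regimes for every even $K$ between $2$ and $\binom{2k}k$.*

Every edge in (7) lies in a v-structure, so each graph is alone in its Markov equivalence class. Yet for $k=2$, the variable $x_1$ affects $x_2$ in neither of the regimes $\{1,2\},\{3,4\}$, while it does in the first regime of the equivalent pair $\{1,3\},\{2,4\}$.

**Proposition 3.6 (Necessity of a Shared Order).** *The regimes (7) satisfy Ass. 3.1, 3.2 and 3.4 of Hulsman et al. (2026).*

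The remaining condition, their Ass. 3.3(c2), asks for a canonical order in which $\partial\mathbf f_a/\partial\boldsymbol\epsilon$ is triangular with positive diagonal. If this derivative is taken with the parents held fixed, it is diagonal for every LSNM, and (7) contradicts their Thm. 3.5. The condition must therefore be read as a causal order shared by all regimes, as their use of the Knothe–Rosenblatt map suggests. With that reading it cannot be dropped.

## 4 Related Work

**Identifiability in MSMs.** Balsells-Rodas et al. (2024; 2026a) identify MSMs whose transitions are jointly Gaussian given the past, and Balsells-Rodas et al. (2026b) add feedback to the regimes. Nonlinear instantaneous effects destroy joint Gaussianity, which motivates Hulsman et al. (2026). Our passage from one time step to trajectories follows the analyticity argument of this line of work. Results for hidden Markov models with invertible transition matrices (Alexandrovich et al., 2016) restrict the regime dynamics, which we do not.

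**Causal Mixtures.** Varambally et al. (2024) identify mixtures of linear Gaussian models. Rahmani & Frossard (2025) treat heteroscedastic regimes, assuming that their densities are linearly independent. For analytic Gaussian regimes, Thm. 3.2 shows that this assumption is automatic exactly when $D\le4$. Identifying the graph of a single LSNM is a separate question (Khemakhem et al., 2021; Immer et al., 2023).

**Techniques.** Biquadratic exponents are familiar from distributions with normal conditionals (Gelman & Meng, 1991), and they also arise for reversible LSNMs (Khemakhem et al., 2021). Factorising $\det(I+MM^\top)$ by rows or columns is classical (Hua, 1963; Dickey, 1967). That factorisation alone gives Jacobians $\sqrt S$, and our fifth variable serves to remove the square root. The positive result uses the theorem of Ax (1971). Our Lem. B.1 is in the spirit of Ronkin's theorem on functions that are exponential polynomials in each variable.

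## 5 Conclusion

For analytic Gaussian location-scale regimes, the structural assumptions of the existing theory can be removed completely in dimension at most four, and in no higher dimension. From dimension five onwards, an identifiability theorem must restrict the orders, the mechanisms or the regime dynamics.

Our counterexamples are highly structured, and we do not claim that they are typical. We also do not address classes in which every competing regime process is a first-order Markov chain with an invertible transition matrix. The threshold for other noise distributions remains open.

## A Background Algebraic Theory

We work with real-analytic functions and their quotients on a box, that is, a product of open intervals. We shrink boxes freely, since identities extend by analytic continuation. "Quadratic" means of degree at most two.

A function is *rational in* some variables if it lies in the field generated by those variables and the functions free of them. It is *algebraic in* them if it is algebraic over that field.

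For a non-empty set $U$ of variables, let $\partial_U=\prod_{i\in U}\partial_i$. Let $\mathcal K_U$ be the field generated by the coordinates and all functions that omit at least one variable of $U$. A function is *$U$-tame* if it is algebraic over $\mathcal K_U$, so $\{w\}$-tame means algebraic in $w$. All these fields are closed under differentiation. If $\partial_Uf=0$, then $f$ is a sum of functions that each omit a variable of $U$.

A *minimal relation* is a vanishing finite sum of non-zero terms with no vanishing proper non-empty subsum.

**Lemma A.1 (Thm. 3 in Ax, 1971).** *Consider a field of characteristic zero with a set of derivations and common constants $\mathcal C$. Let $y_1,\dots,y_n$ be $\mathbb Q$-linearly independent modulo $\mathcal C$, and let $z_i\ne0$ satisfy $\partial z_i=z_i\partial y_i$ for every derivation $\partial$ in the set. Then $\mathcal C(y,z)$ has transcendence degree at least $n+1$ over $\mathcal C$.*

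The next lemma is a standard argument of Kolchin–Ostrowski type (Kolchin, 1968).

**Lemma A.2.** *Let $\mathcal K\supset\mathbb R$ be a field of functions closed under differentiation. If $\sum_af_a=0$ is minimal and all $\partial_if_a/f_a\in\mathcal K$, then all $f_a/f_b\in\mathcal K$. In particular, this holds if all $f_a^2\in\mathcal K$.*

*Proof:* Group the terms modulo $\mathcal K^\times$. It suffices to show that representatives of different groups are linearly independent over $\mathcal K$. Divide a shortest dependence by its first term to get $1+\sum_jh_j=0$. Its derivative $\sum_j(\partial_ih_j/h_j)h_j=0$ is shorter, so every $h_j$ is constant. Two representatives then lie in the same group, a contradiction. ∎

## B Proofs for Identifiability Theory

App. B.1 verifies the counterexamples. Apps. B.2–B.6 prove linear independence for $D\le4$. Time plays no role there, and $r,s,t$ denote coordinates. App. B.7 passes to trajectories.

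*Proof strategy for $D\le4$:*

- In a minimal relation, differences of energies do not depend on any variable that comes last in some regime (App. B.4).
- At most two variables remain, and the differences do not depend on these either (App. B.5).
- Distinct Jacobians that belong to one energy are linearly independent (App. B.6).

### B.1 Counterexamples

**Proof of (5).** Write $(a,b,c,d)=(x_{11},x_{12},x_{21},x_{22})$. Completing the square gives

$$c^2+d^2+(ad-bc)^2=\frac{S}{1+a^2}c^2+(1+a^2)\Big(d-\frac{abc}{1+a^2}\Big)^2.$$

Hence $1+Q=S+y^2S+(1+y^2)[c^2+d^2+(ad-bc)^2]$. This is the first formula, because $\det(I+MM^\top)=S+c^2+d^2+(ad-bc)^2$. The product of the precisions in (4) is $S^2(1+y^2)^2$, which is the second.

Adding independent standard Gaussian variables extends (6) to every $D\ge5$. With the construction in Sec. 3.2, this proves the negative parts of Thms. 3.2 and 3.3. ∎

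**Proof of Prop. 3.4.** For some $\delta>0$, the chain can be generated by refreshing its state uniformly with probability $\delta$ at each step, and otherwise following a residual transition matrix. Condition on the refresh times. If $t$ and $t+1$ are both refresh times, then $R_t$ is uniform and independent of all other regimes. Replace each such $R_t$ by an independent uniform choice of a row. By (6), the observed law is unchanged. The new process is stationary, and the frequency of rows has increased by $\delta^2/2$. ∎

**Proof of Prop. 3.5.** For (7),

$$1+Q=(1+\|x\|^2)(1+\|y\|^2),\qquad J=(1+\|y\|^2)^{k/2}\Big(1+\sum_{i\in I}x_i^2\Big).$$

The density is therefore affine in the indicator vector of $I$. A uniform distribution on any non-empty union of complementary pairs has $\Pr(i\in I)=1/2$ for all $i$. ∎

**Proof of Prop. 3.6.** We use the notation of Hulsman et al. Write the standard Gaussian with $h(\boldsymbol\epsilon)=e^{-\|\boldsymbol\epsilon\|^2/4}$, $\boldsymbol\tau=(\epsilon_1^2,\dots,\epsilon_D^2)$ and $\eta_i=-1/4$. This family is minimal and regular, $\boldsymbol\tau$ is analytic, and its image contains an open set, which gives their Ass. 3.1. The equations (7) are distinct, analytic and diffeomorphic in the noise, which gives Ass. 3.2.

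For Ass. 3.4, the function $h\circ\Phi_I^{-1}=e^{-Q/4}$ is common to all regimes and has all moments, so (d1) holds. The components of $\boldsymbol\tau\circ\Phi_I^{-1}$ are linearly independent polynomials of degree at most four, so (d2) holds with zero remainder. These polynomials determine $I$, so (d3) holds. ∎

### B.2 Two Algebraic Lemmas

**Lemma B.1.** *Let $\sum_aH_ae^{L_a}=0$ be minimal, with all $H_a,L_a$ analytic and $U$-tame. Then $\partial_U(L_a-L_b)=0$ for all $a,b$.*

*Proof:* Put $L=L_a-L_b$. By Lem. A.2, both $L$ and $e^L$ are $U$-tame. They are thus algebraic over the coordinates and finitely many functions $h_1,\dots,h_n$, each omitting a variable of $U$.

Let $k=|U|$ and replace each variable of $U$ by $N$ independent copies. Each $q\in\{1,\dots,N\}^U$ selects one copy of every variable and gives a copy $L_q$ of $L$. We use the derivations in the copied variables.

Suppose $\partial_UL\not\equiv0$. The $L_q$ are then linearly independent modulo constants, since the mixed derivative selected by $q$ annihilates all of them except $L_q$. By Lem. A.1, the $L_q$ and $e^{L_q}$ generate a field of transcendence degree at least $N^k+1$.

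However, each $h_j$ has at most $N^{k-1}$ copies, so this degree is at most $kN+nN^{k-1}$. For $k=1$ it is at most $N$, since the $h_j$ are constants for our derivations. Large $N$ gives a contradiction. ∎

**Lemma B.2.** *Let $\Psi(w,\eta)$ be a rational function with $\Psi\sim\psi_2(w)\eta^2$ as $\eta\to\infty$, where $\psi_2\not\equiv0$. Let $\alpha\ne0$, $\beta$ and $e$ be analytic functions of $w$. If $f(w,y)=\Psi(w,\alpha y+\beta)+e$ is algebraic in $w$, then so are $\alpha,\beta,e$.*

*Proof:* The function $f$ is rational in $y$, and its values at generic constants $y$ are algebraic functions of $w$. By rational interpolation, it is a rational function of $y$ with algebraic coefficients. Its expansion at infinity begins

$$\psi_2\alpha^2y^2+(2\psi_2\beta+\psi_1)\alpha y+(\psi_2\beta^2+\psi_1\beta+\psi_0+e),$$

with $\psi_i$ rational. The three coefficients give the claim for $\alpha$, $\beta$ and $e$ in turn. ∎

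### B.3 Structure of a Single Model

The *profile* $P_k$ is the sum of the first $k$ terms of $Q$. If a profile is quadratic in one of its variables, we call the leading coefficient the *precision* of that variable. We write $|t-\rho|^2$ for the polynomial $(t-\rho)(t-\bar\rho)$. A positive polynomial that is a square has degree divisible by four. We also use five elementary facts.

**(F1)** $P_k$ is the minimum of $Q$ over the later variables, so $Q$ and the order determine the model. The map to the noise is a diffeomorphism. Hence each profile is proper and has minimum zero, attained with positive definite Hessian. In particular, precisions are positive.

**(F2)** If $Q$ is polynomial in some variables, then all profiles and mechanisms are rational in them. Indeed, differentiating in the $k$th variable $x$ gives $\lambda_k=\frac12\partial^2P_k$, $m_k=x-\partial P_k/(2\lambda_k)$ and $P_{k-1}=P_k-(\partial P_k)^2/(4\lambda_k)$.

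**(F3)** Let a profile $P$ be quadratic in $s$ and in $t$ separately, and let $\gamma\ge0$ be its coefficient of $s^2t^2$. If $\gamma\equiv0$, we call $s,t$ *uncoupled*. Positivity then excludes the terms $s^2t$ and $st^2$, so $P$ is jointly quadratic in $(s,t)$. Otherwise they are *coupled*. Where $\gamma>0$, the precisions of $s$ and $t$ are then

$$\gamma|t-\rho|^2\quad\text{and}\quad\gamma|s-\sigma|^2,\tag{8}$$

where $\rho,\sigma$ are functions of the other variables with positive imaginary parts. Completing the square shows that, as $t\to\infty$, the minimiser in $s$ tends to $\operatorname{Re}\sigma$ and $\min_sP\sim\gamma(\operatorname{Im}\sigma)^2t^2$.

**(F4)** Let $t,s$ be consecutive, and let the profile through both be quadratic in each. If they are uncoupled, they are jointly Gaussian given their predecessors, and can be exchanged without changing $Q$ or $J$. If they are coupled and $Q$ admits both orders, the ratio of the Jacobians is $|t-\rho|/|s-\sigma|$ times a function of the predecessors. It is rational in neither $s$ nor $t$.

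**(F5)** If $x$ is the root in some order of $Q$, then $Q\ge\lambda_1(x-m_1)^2$. The precision of $x$ in any profile of $Q$, for any order, is therefore at least the constant $\lambda_1>0$.

**Lemma B.3 (Coupled Variables).** *Let a model end in $(y,s)$, and write $\lambda_y=\lambda_{D-1}$. Suppose that $Q$ is quadratic in $t\ne s$, that $J$ is rational in $t$, and that $s,t$ are coupled as in (8).*

1. *We have $y\ne t$, the function $\rho$ is free of $y$, and $\Pi=\lambda_y|t-\rho|^2$ is polynomial in $t$.*
2. *If $\sigma$ is also free of $y$, then $\gamma$ is a polynomial in $y$ of degree zero or two. Correspondingly, $\deg_t\Pi<4$ or $\deg_t\Pi=4$.*
3. *If the model ends in $(t,y,s)$, then $Q$ is locally jointly quadratic in $y$ and $\eta=\gamma^{1/2}(s-\operatorname{Re}\sigma)$.*

*Proof:* (1) The last precision has a simple zero at $t=\rho$, where $J^2$ has even order. So $\rho$ is a zero or pole of $\lambda_1\cdots\lambda_{D-1}$. This product is free of $y$, which gives the first two claims. Moreover, $|t-\rho|^2P_{D-1}$ is a polynomial in $t$ of degree at most four, and $\Pi$ is its coefficient of $y^2$.

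(2) By (F3), the coefficient of $t^4$ in that polynomial is $\gamma(\operatorname{Im}\sigma)^2$. It is non-negative and quadratic in $y$, and its coefficient of $y^2$ is the coefficient of $t^4$ in $\Pi$.

(3) Fix the predecessors of $t$. For a real function $\ell(t,y)$ that is affine in $t$,

$$Q=P_{D-2}(t)+\lambda_y(t)\big(y-m_y(t)\big)^2+\frac{\ell^2}{|t-\rho|^2}-2\ell\eta+|t-\rho|^2\eta^2.$$

Both $Q$ and $P_{D-2}$ are polynomial in $t$. Multiply by $|t-\rho|^2$ and let $t\to\rho$. This expresses $\ell(\rho,y)^2$ as a limit of quadratics in $y$ with zero discriminant. Thus $\ell(\rho,y)$ is locally affine in $y$. Since $\rho$ is not real, $\ell(t,y)$ is affine in $y$ as well. ∎

**Lemma B.4 (Reversal in Dimension Three).** *Let two models on $\mathbb R^3$ have the same energy, different last variables $s,t$, and Jacobians $J\ne J'$ whose ratio is rational in $s$ and in $t$. Then their orders are $(t,y,s)$ and $(s,y,t)$, and*

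$$J=\gamma(y)^{1/2}F(t),\qquad J'=\gamma(y)^{1/2}F'(s),$$

*where $\gamma,F,F'$ are polynomials of degree exactly two.*

*Proof:* Since $J'$ is free of $t$, $J$ is rational in $t$. Likewise $J'$ is rational in $s$.

Suppose $s,t$ are uncoupled. If the first order is $(t,y,s)$, then $P_2$ is quadratic in $t$ and $\lambda_3$ is free of $t$. So $\lambda_2(t)$ is a positive quadratic and a square, hence constant, and (F4) exchanges $t$ and $y$. The same applies to the second model. We may thus take the orders $(y,t,s)$ and $(y,s,t)$, and (F4) gives $J=J'$, a contradiction.

So $s,t$ are coupled. Lem. B.3(1), applied to both models, gives the orders and shows that $\rho,\sigma$ are constant. Then $J^2=\lambda_1\gamma(y)\Pi(t)$ with $\Pi$ a positive square, and similarly for $J'$. If $\gamma$ were constant, Lem. B.3(2) would make both Jacobians constant, hence equal by normalisation. The other case of Lem. B.3(2) is the claim. ∎

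### B.4 Minimal Relations and Their Sinks

Consider a minimal relation among distinct densities,

$$\sum_ac_aJ_ae^{-Q_a/2}=0.\tag{9}$$

It has at least three terms, which we call regimes. An *order of $a$* is the order of any model with energy $Q_a$ and Jacobian $J_a$. A *sink* is a variable that is last in some order of some regime. Let $Z$ be the set of sinks.

**Lemma B.5.** *In any dimension, every $Q_a-Q_b$ is free of the sinks. Moreover, every $Q_a$ is quadratic, and every $J_a$ is rational, in each sink.*

*Proof:* Suppose that some difference depends on a sink $s$, which is last in regime 1. Choose a maximal set $U\ni s$ such that $\partial_U(Q_a-Q_1)\not\equiv0$ for some $a$. The mechanisms of regime 1 omit $s$, so $Q_1\in\mathcal K_U$. For $j\notin U$, maximality gives $\partial_U\partial_j(Q_a-Q_1)=0$. Hence $\partial_jQ_a\in\mathcal K_U$ for all $a$.

Read an order of $a$ backwards. If its last variable is outside $U$, the formulas in (F2) put its mechanism in $\mathcal K_U$. After subtracting its term, the remaining profile again has its derivatives in variables outside $U$ in $\mathcal K_U$. Continue until a variable of $U$ is reached. Its mechanism and all earlier ones omit that variable. Thus all $Q_a$ and $J_a$ are $U$-tame, and Lem. B.1 contradicts the choice of $U$.

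Now let $t$ be last in regime $b$. Then $Q_a=Q_b+(Q_a-Q_b)$ is quadratic in $t$, and $J_a^2$ is rational in $t$ by (F2). Divide (9) by $e^{-Q_b/2}$ and apply Lem. A.2. It shows that $J_a/J_b$ is rational in $t$, and $J_b$ is free of $t$. ∎

**Reduction.** Suppose that (9) exists with $D\le4$, and take $D$ smallest. If there were only one sink, Lem. B.5 would make the last conditional densities equal, and cancelling them would lower $D$. So $|Z|\ge2$. After adding independent standard Gaussian variables, we may assume that

$$D=4,\qquad |Z|\in\{2,3,4\}.$$

By Lem. B.5, the precisions of the sinks in $Q_a$, and whether two sinks are coupled, do not depend on $a$.

**Normal Forms.** The first two variables of an order are its *head*, and the last two its *tail*. A regime is *plain* if it has an order whose tail consists of sinks. We fix such an order for each plain regime, and any order for the others. By Lem. B.3(1) and (F4), a plain tail can be reversed freely. Every other tail is $(w,s)$ with $w\notin Z$.

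**(N1)** *If an order of a non-plain regime ends in $(t,w,s)$ with $t\in Z$, then $s,t$ are coupled.* Otherwise $P_3$ is quadratic in $t$ and $\lambda_4$ is free of $t$. Rationality of $J$ makes $\lambda_3$ free of $t$. Then (F4) exchanges $t$ and $w$, so the regime is plain.

**(N2)** *If $Z=\{s,t\}$ is uncoupled, a non-plain regime ending in $s$ has order $(t,w_i,w_j,s)$, and $t,w_j$ are coupled in $P_3$.* The order follows from (N1). If $t,w_j$ were uncoupled, the same argument would exchange $t$ and $w_i$, contradicting (N1).

### B.5 All Energies Agree

Since $\min Q_a=0$, it suffices to show that the differences are constant. This is immediate if $|Z|=4$. The other cases use two lemmas. **In both, we assume that all $Q_a-Q_b$ depend on a single variable $w$.**

**Lemma B.6.** *Let $V$ be the set of variables that precede $w$ in at least one of the fixed orders, and suppose $V\subset Z$. Suppose that each $J_a/J_b$ is a function of $w$ times the square root of a positive rational function of $(x_V,w)$. Then all energies agree.*

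*Proof:* The equations $\partial_iQ_a=0$ for $i\ne w$ do not depend on $a$. Nor does the Hessian $H$ of $Q_a/2$ in those variables. Near the minimiser of $Q_1$, the equations define an analytic curve $x(w)$ on which $H$ is positive definite.

Fix $a$. Let $S$ be the predecessors of $w$, and let $P$ be the profile through $w$, which is a rational function by (F2). Reading the equations backwards shows that all residuals after $w$ vanish on the curve. On the curve we therefore have

$$Q_a=P,\qquad\nabla_SP=0,\qquad\det H=\det\big(\tfrac12\nabla_S^2P\big)\prod_{k\text{ after }w}\lambda_k.$$

Thus $x_S(w)$ is a non-degenerate solution of rational equations, and is algebraic. So are $Q_a$ and $J_a^2/\det H$ along the curve. Evaluating the assumed factorisation on the curve shows that its unknown function of $w$ is algebraic. Hence all $Q_a-Q_b$ and $J_a/J_b$ are algebraic in $w$. Divide (9) by its first term and apply Lem. B.1 with $U=\{w\}$. ∎

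**Lemma B.7.** *Let $r$ be a sink. Suppose that the regimes with head $\{r,w\}$ form a non-empty proper subset $\mathcal G$, and that $J_a$ is free of $r$ for $a\notin\mathcal G$. Suppose that $G=\lambda_3\lambda_4$ is common to $\mathcal G$ and polynomial in $r$. Then $G=F(r)G_0$, where $G_0$ is free of $r$ and $F$ is a positive polynomial. Moreover, $F$ is constant unless $r$ is the root of a member of $\mathcal G$.*

*Proof:* By (9), the function

$$G^{1/2}\sum_{a\in\mathcal G}c_a(\lambda_{a,1}\lambda_{a,2})^{1/2}e^{-(Q_a-Q_1)/2}$$

is free of $r$, and by minimality it is non-zero. Continue it analytically in $r$, with the other variables generic. Every zero of $G$ must be a pole of some $\lambda_{a,2}$. Such poles are constants, and exist only if $r$ is the root of $a$. ∎

#### Three sinks

Let $w$ be the non-sink. We verify the factorisation required by Lem. B.6.

Take a non-plain regime with head $\{r,t\}$ and tail $(w,s)$. By (F3) and Lem. B.3(1), $\partial_w\log\lambda_4$ is free of $r$ and $t$. So $\lambda_4$ is a polynomial in $(r,t)$ times a function of $w$. The other precisions are rational functions of $r,t\in V$.

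Take a plain regime with head $\{r,w\}$. The product $\lambda_1\lambda_2$ is either a function of $w$ or a rational function of $r\in V$. For $\lambda_3\lambda_4$ there are two cases.

- Some non-plain regime $b$ has $r$ in its head, say with tail $(w,s)$. Order the plain tail as $(t,s)$. Then $\lambda_4$ factorises as above, and $\lambda_3=\frac12\partial_t^2\min_sQ_b$ is a rational function.
- Only regimes with head $\{r,w\}$ have Jacobians that can depend on $r$. Their $\lambda_3\lambda_4$ is the common Hessian determinant of $Q_a/2$ in the tail, so Lem. B.7 applies. If these are all the regimes, $\lambda_3\lambda_4$ cancels from the ratios instead.

Lem. B.6 now shows that the energies agree.

#### Two sinks

Let $Z=\{s,t\}$, and call the other variables $w_1,w_2$. For a given regime, let $w_i$ be the earlier and $w_j$ the later of them. We rewrite (9), on a box and in suitable coordinates, as

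$$\sum_ac_aC_ae^{-E_a(w_1,w_2)/2}=0,\qquad E_a-E_b=Q_a-Q_b,\tag{10}$$

with the following properties.

- **(a)** $C_a$ and $E_a$ are algebraic in $w_j$.
- **(b)** If $E_a+e(w_i)$ is algebraic in $w_i$ for some analytic $e$, then so are $C_a$ and $E_a$. For coupled sinks, we claim this only when $w_i$ is the later variable of another regime.

*Uncoupled sinks.* Let $\Delta$ be the common Hessian determinant of $Q_a/2$ in $(s,t)$. Put $E_a=\min_{s,t}Q_a$ and $C_a=J_a/\sqrt\Delta$. There are rational functions $\Psi,R$ such that

$$E_a=\Psi(w_i,\eta),\qquad C_a^2=\alpha^2R(s,t,w_i,\eta),\qquad\eta=\alpha(w_i)w_j+\beta(w_i).\tag{11}$$

For a plain regime, $\eta$ is the standardised residual of $w_j$. For the order $(t,w_i,w_j,s)$, use (N2) and apply Lem. B.3 to the first three variables. It shows that $P_3$ is a polynomial in $(t,w_i,\eta)$ and that

$$C_a^2=\frac{\lambda_1\lambda_2(t)\,\alpha^2|t-\rho|^2}{\frac12\partial_t^2P_3},\qquad\rho\text{ constant}.\tag{12}$$

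Regimes ending in $t$ are symmetric. As $|\eta|\to\infty$, $\Psi$ tends to infinity by properness and is $O(\eta^2)$. So Lem. B.2 applies to $\Psi$, and (11) gives (a) and (b).

*Coupled sinks.* No regime is plain. With (8), use the coordinates $u,v$ defined by $t=\operatorname{Re}\rho+u\operatorname{Im}\rho$ and $s=\operatorname{Re}\sigma+v\operatorname{Im}\sigma$. Define $E_a$ by

$$Q_a=\omega\big[(1+u^2)(1+v^2)+2\kappa uv+2\mu v+2\nu u+\kappa^2\big]+E_a,$$

where $\omega>0,\kappa,\mu,\nu$ are functions of $(w_1,w_2)$ common to all regimes. Put $C_a=J_a/\sqrt\gamma$. By symmetry, consider a regime with tail $(w_j,s)$. Then

$$P_3=\omega\Big[1+u^2+2\nu u-\frac{\mu^2-\kappa^2+2\kappa\mu u}{1+u^2}\Big]+E_a,\qquad C_a^2=\lambda_1\lambda_2\lambda_3(\operatorname{Im}\rho)^2(1+u^2).\tag{13}$$

By Lem. B.3(1), $\rho$ is free of $w_j$. At fixed $u$, therefore, $C_a$ is free of $w_j$ and $P_3$ is quadratic in $w_j$. Comparing the independent functions of $u$ shows that $\omega$, $\omega\nu$, $\omega(\mu+\mathrm i\kappa)^2$ and $E_a$ are polynomial in $w_j$. This proves (a), and shows that $\omega,\kappa,\mu,\nu$ are algebraic in $w_j$.

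Under the hypotheses of (b), these four functions are also algebraic in $w_i$. By (13) and (F2), so are $P_3+e$, $\lambda_3$ and $P_2+e$. We can write $P_2=\Psi(w_i,\alpha u+\beta)$ as in Lem. B.2:

- If the root is $t$, take $\alpha u+\beta=t$. The function $P_2$ is rational in $(w_i,t)$, and it has quadratic growth in $t$ because $P_1\le P_2\le Q_a$.
- If the root is $w_i$, take $\alpha u+\beta$ to be the standardised residual of $t$, so that $\alpha^2=\lambda_2(\operatorname{Im}\rho)^2$.

In both cases, Lem. B.2 makes $e$ and $\lambda_2(\operatorname{Im}\rho)^2$ algebraic in $w_i$. This proves (b).

*Comparing the energies.* By (a), Lem. B.1 applies to (10) with $U=\{w_1,w_2\}$. So each $E_a-E_b$ is a function of $w_1$ plus a function of $w_2$.

Say $w_1$ is the later variable of regime 1. Then each $E_a$ is algebraic in $w_1$ up to an additive function of $w_1$. By (a) or (b), all $C_a,E_a$ are algebraic in $w_1$. Lem. B.1 shows that the differences are free of $w_1$. If $w_2$ is the later variable of some regime, they are also free of $w_2$, and we are done. Assume therefore that $w_1$ is always later.

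For uncoupled sinks, replace the coordinate $w_1$ by the $\eta$ of regime 1. This preserves the form (11) and makes $E_1$ a rational function. Each $E_a-E_1$ is a function of $w_2$, so (b) and Lem. B.1 with $U=\{w_2\}$ finish the proof.

For coupled sinks, take $w=w_2$. The regimes ending in $s$ have head $\{t,w\}$ and a common $\lambda_3\lambda_4$, which is polynomial in $t$ by Lem. B.3(1). The regimes ending in $t$ are symmetric. If both kinds occur, apply Lem. B.7 to each. Otherwise $\lambda_3\lambda_4$ cancels from the ratios. The ratios $J_a/J_b=C_a/C_b$ are free of $w_1$, so Lem. B.6 applies. ∎

### B.6 The Jacobians Are Linearly Independent

We now have a common energy $Q$ and a minimal relation

$$\sum_ac_aJ_a=0\tag{14}$$

with at least three distinct Jacobians. Their ratios are rational in the sinks, so (F1) and (F4) give:

**(H)** *Two regimes coincide if they have orders with the same head, as a set, and this head contains a sink.*

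#### At least three sinks

By (H), the heads are distinct. Call two regimes *neighbours* if their heads intersect, or equivalently if their tails do. Each regime has at most one non-neighbour, so the neighbour graph is connected.

*All regimes are plain.* For two neighbours, put their common tail variable last and drop it. By Lem. B.4, they have the same second variable, and their ratio is $F(t)/F'(s)$, where $t,s$ are their roots and $F,F'$ are non-constant. By connectivity, all regimes have the same second variable, and hence distinct roots. After dividing (14) by $J_1$, only term 2 depends on the root of regime 2. This is a contradiction, and it settles $|Z|=4$.

*Some regime is not plain.* Let $w$ be the non-sink. We claim that $J_a^2/J_b^2$ is rational in $w$ for neighbours $a,b$.

- If both are plain, it is free of $w$, since the previous argument makes $w$ their second variable.
- If exactly one is plain, drop their common tail variable. The remaining energy is quadratic in $w$, and (F2) applies.
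- If the tails are $(w,s)$ and $(w,t)$, it is a $w$-free multiple of the ratio of the precisions of $s$ and $t$ in $Q$. For coupled sinks this ratio is free of $w$ by Lem. B.3(1). For uncoupled sinks it equals the precision of $s$ in $\min_tQ$ divided by that of $t$ in $\min_sQ$. Both are positive quadratics in $w$.

By connectivity and Lem. A.2, all $J_a/J_b$ are rational in $w$. A quotient of positive quadratics is a square only if it is constant. Hence the ratio of any two non-plain Jacobians is free of $w$.

If a plain regime occurs, some plain $a$ has a non-plain neighbour $b$. By Lem. B.4, $a$ has root $w$ and $J_a/J_b$ depends on $w$. There is no other plain regime, since it would be a neighbour of $a$ and would force $w$ to be second. So exactly one term of (14) depends on $w$ after division by $J_b$, a contradiction.

There remain three non-plain regimes. One Jacobian, say $J_a$ with order $(s,t,w,r)$, is a positive combination of the other two. As $J_a$ is free of $r$, the Jacobian $J_b$ with tail $(w,t)$ is bounded in $r$.

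By (N1), $r,t$ are coupled. By Lem. B.3(1) for $a$ and $b$, both of their zeros in (8) are free of $w$. If their coefficient $\gamma$ were also free of $w$, Lem. B.3(3) would make $Q$ jointly quadratic in $(w,r)$, and $w$ would be a sink. So Lem. B.3(2) shows that $\lambda_{b,3}\lambda_{b,4}$ has degree four in $r$. Finally, $\lambda_{b,2}$ is either free of $r$, or is a precision of $s$ and bounded below by (F5). Thus $J_b$ is unbounded in $r$, a contradiction.

#### Two sinks

Let $\mathsf S_i$ denote the regime with head $\{t,w_i\}$, and $\mathsf T_i$ the one with head $\{s,w_i\}$, if present. There are at most two further regimes. They are plain, and occur only if $s,t$ are uncoupled.

*Step 1: $\mathsf S_1$ and $\mathsf S_2$ cannot both occur.* Suppose they do. Dropping $s$ gives two models with a common energy $P$, quadratic in $w_1$ and in $w_2$, and Jacobians $J_i'(t,w_i)$. By Lem. B.3(1), the precision of $s$ is $k(t)^2$ times a function of $(w_1,w_2)$. Here $k=1$ for uncoupled sinks, and $k=|t-\rho|$ with constant $\rho$ for coupled sinks.

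All other terms of (14) are free of $t$, so $c_1kJ_1'+c_2kJ_2'$ is too. Hence

$$kJ_i'=f_i(t)+g_i(w_i),\qquad c_1f_1+c_2f_2\text{ constant}.$$

Suppose the $f_i$ are non-constant. By (F2), $(f_i+g_i)^2$ is rational in $w_i$. Subtracting its values at two choices of $t$ shows that $g_i$ is rational. Lem. B.4 then gives $J_i'=\gamma(t)^{1/2}F_i(w_i)$ with $\deg\gamma=2$. But $k\gamma^{1/2}(c_1F_1+c_2F_2)$ depends on $t$. We conclude that

$$kJ_1'\text{ and }kJ_2'\text{ are free of }t.\tag{15}$$

If $\mathsf S_i$ has root $w_i$, then $k=|t-\rho|$ by (N2). By (15), the precision in $P$ of the other non-sink is then $k^{-2}$ times a function of $w_i$, and tends to zero as $t\to\infty$. By (F5), at least one of the two regimes therefore has root $t$, say $\mathsf S_1$.

The variables $w_1,w_2$ are coupled in $P$, since otherwise (F4) and (H) give $\mathsf S_1=\mathsf S_2$. Write the precisions of $w_2$ and $w_1$ as $\gamma(t)|w_1-\rho_1|^2$ and $\gamma(t)|w_2-\rho_2|^2$. By (15), $\rho_1$ is constant.

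- If $\mathsf S_2$ has root $w_2$, then $\gamma\propto k^{-2}$. The precision of $w_2$ tends to zero, contradicting (F5).
- If $\mathsf S_2$ has root $t$, then $\rho_2$ is constant too. By (F3), $\lambda_2=\gamma(\operatorname{Im}\rho_2)^2$ in $\mathsf S_1$, so (15) makes $\gamma k$ constant. For $k=|t-\rho|$ this is impossible, because $\gamma$ is rational by (F2). For $k=1$ the precision of $w_2$ is free of $t$, contradicting (N2).

*Step 2: the remaining regimes.* By Step 1 and symmetry, at most one $\mathsf S_i$ and at most one $\mathsf T_i$ occur. As (14) has at least three terms, it contains a plain and a non-plain regime. So $s,t$ are uncoupled, and we may assume that $\mathsf S_1$ occurs, with order $(t,w_1,w_2,s)$.

By (14), its Jacobian is free of $t$. Thus $\lambda_2(t)|t-\rho|^2$ is constant in (12), and $\lambda_2\to0$ as $t\to\infty$. By (F5), no regime has root $w_1$. So there is exactly one plain regime, with root $w_2$. The third regime must be $\mathsf T_1$, since $\mathsf T_2$ would exclude that root in the same way.

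Divide (14) by $\sqrt\Delta$. For the plain regime, $C^2=\lambda_1\lambda_2(w_2)$ is rational in $w_2$, by (F2) applied to $\min_sQ$. For the other two, (8) and (12) give

$$C_{\mathsf S_1}^2\propto|w_2-\sigma(w_1)|^{-2},\qquad C_{\mathsf T_1}^2\propto|w_2-\sigma'(w_1)|^{-2},$$

with constant factors of proportionality. By Lem. A.2, $C_{\mathsf S_1}/C_{\mathsf T_1}$ is rational in $w_2$, which forces $\sigma=\sigma'$. The two densities are then proportional, hence equal. This contradiction completes the proof of Thm. 3.2. ∎

### B.7 Identifiable Regime Trajectories

Let $D\le4$. Take the finitely many distinct initial densities and distinct transition densities that occur in two given MSMs. We show by induction on $T$ that their products in (3) are linearly independent. The case $T=0$ is Thm. 3.2.

For $T\ge1$, analyticity implies that the transition densities are distinct functions of $\mathbf x_T$ for almost every $\mathbf x_{T-1}$. By Thm. 3.2 they are then linearly independent. In a vanishing combination of products, the coefficient of each final transition therefore vanishes almost everywhere. That coefficient is a combination of products up to time $T-1$, so the induction hypothesis applies.

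Two MSMs with the same observed law thus give the same weight to every sequence of densities. This proves the positive part of Thm. 3.3. ∎
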